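# Comparison theorems for Krylov approximations to regularized quadratic subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when one trust-region or regularization subproblem is easier than another for a Krylov method at every iteration. In exact arithmetic, the fraction of the optimal decrease attained in a given Krylov space cannot rise as the radius grows or the regularization weight shrinks. It cannot fall when the spectrum of the Hessian is contracted towards its left end by a concave increasing map. We also bound the objective error, multiplier error and residual by the errors of the leftmost Ritz pair. In the trust-region case these bounds are asymptotically exact for large radii whenever that Ritz value is negative. Further results are a Jensen inequality for all Ritz values and the monotonicity of the shifted condition numbers, which Gould and Simoncini left open.

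## 1 Introduction

This paper compares the progress of Krylov methods on different instances of the trust-region subproblem

$$\min_{x\in\mathbb R^n}\ q(x):=g^Tx+\tfrac12x^THx\quad\text{subject to}\quad\|x\|\le\delta\tag{1.1}$$

and of the regularization subproblem

$$\min_{x\in\mathbb R^n}\ q(x)+\tfrac1p\sigma\|x\|^p.\tag{1.2}$$

Throughout, $g\ne0$, $\delta>0$, $\sigma>0$, $p>2$, and $H$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The norm is Euclidean and arithmetic is exact. We write $f$ for the objective of either problem, $x_*$ for a global minimizer and $\mu_*$ for its multiplier.

The GLTR method [8] and its counterpart for (1.2) [4] compute the minimizer $x_k$ over $\mathcal K_k=\operatorname{span}\{H^ig\}_{i=0}^{k-1}$, together with a multiplier $\mu_k$. We measure their progress by the residual and by the fraction of the optimal decrease attained,

$$r_k:=g+(H+\mu_kI)x_k,\qquad \varrho_k:=f(x_k)/f(x_*)\in(0,1].$$

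Upper bounds on the errors are given by Zhang, Shen and Li [15], Carmon and Duchi [2], Gould and Simoncini [9], and Jia and Wang [11]. Most are governed by the condition number of $H+\mu_*I$. The experiments in [9, §4] go further, and vary both the weight $\sigma$ and the end of the spectrum at which the eigenvalues accumulate. Convergence there slows as $\sigma$ is reduced, and it outruns the bounds most markedly when the eigenvalues accumulate on the right.

Upper bounds cannot show that one problem is actually solved faster than another. We therefore ask: *which changes to the data make the subproblem easier for every gradient and at every iteration?*

We find two such changes. One is to reduce $\delta$ or increase $\sigma$. The other is to replace $H$ by $\varphi(H)$, where $\varphi$ is strictly increasing and concave, fixes $\lambda_1$, and satisfies $\varphi(\lambda)\le\lambda$. It follows from the first that the hardest member of each family is its limit as $\delta\to\infty$ or $\sigma\to0$. In particular, once the leftmost Ritz value $\theta_{1,k}$ is negative,

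$$\varrho_k\ge\frac{\theta_{1,k}}{\lambda_1}\ \text{ for (1.1)},\qquad \varrho_k\ge\Big(\frac{\theta_{1,k}}{\lambda_1}\Big)^{p/(p-2)}\ \text{ for (1.2)}.$$

For every such $H$, $g$ and $k$, the right-hand sides are the exact infima over $\delta$ and $\sigma$.

In §2 we study how the Krylov solutions depend on the radius. The comparison theorems are proved in §3, where we also relate them to earlier work. In §4 we apply them to test problems from [9], and we conclude in §5.

## 2 Krylov solutions as the radius varies

Let $m$ be the largest dimension of the spaces $\mathcal K_k$, and let $1\le k\le m$. The Lanczos basis $V_k$ satisfies

$$HV_k=V_kT_k+\gamma_kv_{k+1}e_k^T,$$

where $T_k$ is tridiagonal with positive off-diagonal entries and $\gamma_m=0$. Its eigenvalues are the Ritz values $\theta_{1,k}<\dots<\theta_{k,k}$.

Let $u_j$ be orthonormal eigenvectors of $H$, and put $w_j=(u_j^Tg)^2$. There are weights $\omega_i>0$ for which the Gauss rule

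$$\sum_{j=1}^nw_j\chi(\lambda_j)=\sum_{i=1}^k\omega_i\chi(\theta_{i,k})\tag{2.1}$$

holds for every polynomial $\chi$ of degree at most $2k-1$ [7].

For $\mu>-\theta_{1,k}$, define

$$x_k(\mu)=-\|g\|V_k(T_k+\mu I)^{-1}e_1,\qquad G_k(\mu)=-g^Tx_k(\mu)=\sum_i\frac{\omega_i}{\theta_{i,k}+\mu}.$$

The norm $\|x_k(\mu)\|$ decreases strictly from $\infty$ to $0$. We denote its inverse function by $\nu_k(t)$, $t>0$, and note that $\nu_k(t)\downarrow-\theta_{1,k}$ as $t\to\infty$.

The optimality conditions [9, §§2–3] give $x_k=x_k(\mu_k)$, where

$$\mu_k=\max(0,\nu_k(\delta))\ \text{ for (1.1)},\qquad \mu_k=\nu_k(\|x_k\|)=\sigma\|x_k\|^{p-2}\ \text{ for (1.2)}.\tag{2.2}$$

Put $F_k=-2f(x_k)>0$. Let $C(\mu)=\delta^2\mu$ for (1.1), and $C(\mu)=(1-\frac2p)\sigma^{-2/(p-2)}\mu^{p/(p-2)}$ for (1.2). Since $G_k'(\mu)=-\|x_k(\mu)\|^2$, (2.2) is the condition for $\mu_k$ to minimize the strictly convex function $G_k+C$. Substitution then gives

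$$F_k=G_k(\mu_k)+C(\mu_k)=\min_{\mu\ge0,\ \mu>-\theta_{1,k}}\big[G_k(\mu)+C(\mu)\big].\tag{2.3}$$

Call $g$ *easy* if it is not orthogonal to the eigenspace of $\lambda_1$. In that case $\theta_{1,m}=\lambda_1$, $x_m=x_*$ and $\mu_m=\mu_*$.

Easy vectors are dense. Moreover $T_k$, $\gamma_k$, $x_k$, $\mu_k$ and $f(x_*)$ are continuous in $g$. So is $\mu_*$, because it is unique, locally bounded and characterized by closed conditions. Thus a non-strict inequality between these quantities holds for all $g$, including the hard case, once it holds for easy $g$.

Our first lemma says that lowering the shift moves the solution towards the later Lanczos vectors.

**Lemma 2.1.** *Let $S\in\mathbb R^{l\times l}$ be symmetric and tridiagonal with negative off-diagonal entries. For $\mu>-\lambda_{\min}(S)$, let $y=(S+\mu I)^{-1}e_1$ and $z=(S+\mu I)^{-2}e_1$. Then $y_l/\|y\|$ and $y_lz_l/(y^Tz)$ are positive, nonincreasing functions of $\mu$.*

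**Proof.** For nonnegative vectors, write $a\preceq b$ if $a_ib_j\ge a_jb_i$ whenever $i<j$. For positive vectors this means that $b_j/a_j$ is nondecreasing in $j$, and the relation is transitive.

The inverse of a positive definite tridiagonal matrix with negative off-diagonal entries has positive entries and nonnegative minors [6]. By the Cauchy–Binet formula, multiplication by such an inverse preserves $\preceq$.

Let $\mu>\mu'>-\lambda_{\min}(S)$ and $M=S+\mu I$, and use primes for quantities at $\mu'$. We have

$$My=e_1\preceq e_1+(\mu-\mu')y'=My',$$

and so $y\preceq y'$. Since $M$ and $M'$ commute,

$$z=M^{-1}y\preceq M^{-1}y'=M'^{-1}y\preceq M'^{-1}y'=z'.$$

Hence every ratio $y_j/y_l$ and $z_j/z_l$ is nondecreasing in $\mu$, which gives the result. □

**Lemma 2.2.** *For $k<l\le m$, the function $\nu_l(t)-\nu_k(t)$ is nonnegative and nondecreasing, and it tends to $\theta_{1,k}-\theta_{1,l}$ as $t\to\infty$.*

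**Proof.** The limit is immediate. For the other claims it suffices to take $l=k+1$. Let

$$S(\tau)=DT_lD+\tau e_le_l^T,\qquad \tau\ge0,\qquad D=\operatorname{diag}(1,-1,1,\dots).$$

Define $\nu(\tau,t)>-\lambda_{\min}(S(\tau))$ by

$$\|g\|\,\|(S(\tau)+\nu I)^{-1}e_1\|=t.\tag{2.4}$$

Then $\nu(0,t)=\nu_l(t)$.

Fix $\mu>-\theta_{1,k}$. A Schur complement shows that $S(\tau)+\mu I$ is positive definite for large $\tau$, and that $\|g\|\,\|(S(\tau)+\mu I)^{-1}e_1\|\to\|x_k(\mu)\|$ as $\tau\to\infty$. Taking $\mu$ on either side of $\nu_k(t)$ shows that $\nu(\tau,t)\to\nu_k(t)$.

Differentiating (2.4) gives $\partial\nu/\partial\tau=-y_lz_l/(y^Tz)$, where $y$ and $z$ are as in Lemma 2.1 for $S(\tau)$ and $\mu=\nu(\tau,t)$. Therefore

$$\nu_l(t)-\nu_k(t)=\int_0^\infty\frac{y_lz_l}{y^Tz}\,d\tau.$$

For each $\tau$, $\nu(\tau,t)$ decreases with $t$. By Lemma 2.1, the integrand is positive and nondecreasing in $t$. □

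**Lemma 2.3.** *For either subproblem and $k<l\le m$,*

$$0\le\mu_l-\mu_k\le\theta_{1,k}-\theta_{1,l}\tag{2.5}$$

*and*

$$C(\mu_k)F_l\le C(\mu_l)F_k.\tag{2.6}$$

*Moreover, $F_k/F_l$ is nonincreasing in $\delta$ for (1.1), and nondecreasing in $\sigma$ for (1.2).*

**Proof.** For (1.1), (2.5) follows from (2.2) and Lemma 2.2. Now regard $\mu_k$ as a function of the radius. By (2.3), $dF_k/d\delta=2\delta\mu_k$, and $F_k\to0$ as $\delta\to0$. Thus

$$F_k=2\int_0^\delta t\,\mu_k(t)\,dt.\tag{2.7}$$

On the interval where $\nu_l>0$, the ratio

$$\frac{\mu_k}{\mu_l}=\max\Big(0,\,1-\frac{\nu_l-\nu_k}{\nu_l}\Big)$$

is nonincreasing by Lemma 2.2. Beyond that interval both multipliers vanish. Hence (2.7) gives $\mu_kF_l\le\mu_lF_k$. This is (2.6), and it also says that $d(F_k/F_l)/d\delta\le0$.

For (1.2), $t_k:=\|x_k\|$ solves $\nu_k(t)=\sigma t^{p-2}$. Since $\nu_l\ge\nu_k$, we have $t_l\ge t_k$ and $\mu_l\ge\mu_k$. Also $\mu_l-\mu_k\le\nu_l(t_k)-\nu_k(t_k)$, so (2.5) follows from Lemma 2.2.

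Next, let

$$b_k(t):=-t\nu_k'(t)=\frac{\sum_i\omega_i(\theta_{i,k}+\nu_k(t))^{-2}}{\sum_i\omega_i(\theta_{i,k}+\nu_k(t))^{-3}}.$$

By the Cauchy–Schwarz inequality, this quotient increases with $\nu_k$, and therefore decreases with $t$. Lemma 2.2 gives $b_l\le b_k$, and so $b_l(t_l)\le b_k(t_k)$. Implicit differentiation yields

$$-\frac{d\log t_k}{d\log\sigma}=\frac1{p-2+b_k(t_k)/\mu_k}\le\frac1{p-2+b_l(t_l)/\mu_l}=-\frac{d\log t_l}{d\log\sigma}.$$

Thus $t_k/t_l$ is nondecreasing in $\sigma$.

Finally, $dF_k/d\sigma=-\frac2pt_k^p$ and $F_k\to0$ as $\sigma\to\infty$, so that $F_k=\frac2p\int_\sigma^\infty t_k^p\,d\sigma'$. It follows that $t_k^pF_l\le t_l^pF_k$. This is (2.6), because $C(\mu_k)=(1-\frac2p)\sigma t_k^p$. It also says that $d(F_k/F_l)/d\sigma\ge0$. □

## 3 Comparison theorems

### 3.1 Changing the radius or the weight

Let $\zeta_k=\|(H-\theta_{1,k}I)v\|$, where $v$ is the unit Ritz vector for $\theta_{1,k}$. Put $\alpha=1$ for (1.1) and $\alpha=p/(p-2)$ for (1.2).

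**Theorem 3.1.** *Let $1\le k\le m$.*

*(i) As $\delta$ increases or $\sigma$ decreases, $\varrho_k$ does not increase and $\|r_k\|/\|x_k\|$ does not decrease.*

*(ii) For either subproblem,*

$$f(x_k)-f(x_*)\le\tfrac12\|x_*\|^2(\theta_{1,k}-\lambda_1),\tag{3.1}$$

$$0\le\mu_*-\mu_k\le\theta_{1,k}-\lambda_1,\qquad\|r_k\|\le\zeta_k\|x_k\|.\tag{3.2}$$

*(iii) If $\theta_{1,k}<0$, then*

$$\inf\varrho_k=(\theta_{1,k}/\lambda_1)^\alpha,\qquad\sup(\mu_*-\mu_k)=\theta_{1,k}-\lambda_1,\qquad\sup\|r_k\|/\|x_k\|=\zeta_k,$$

*where the extrema are over $\delta$ or $\sigma$. For (1.1), also $\sup\,[q(x_k)-q(x_*)]/\delta^2=\frac12(\theta_{1,k}-\lambda_1)$. All are approached as $\delta\to\infty$ or $\sigma\to0$.*

*(iv) If $\lambda_1>0$, then $\inf\varrho_k$ is the fraction of the unconstrained optimal decrease of $q$ attained by $k$ conjugate-gradient steps from the origin.*

**Proof.** Lemma 2.3 with $l=m$ gives the monotonicity of $\varrho_k$ and the bounds on $\mu_*-\mu_k$ for easy $g$, and hence for all $g$.

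The Lanczos relation gives $\|r_k\|/\|x_k\|=\gamma_ky_k/\|y\|$, where $y$ is as in Lemma 2.1 for $S=DT_kD$ and $\mu=\mu_k$. This quotient is nonincreasing in $\mu$. As $\mu\downarrow-\theta_{1,k}$, $y/\|y\|$ tends to the leftmost eigenvector of $S$, and the quotient tends to $\zeta_k$. Since $\mu_k$ is nonincreasing in $\delta$ and nondecreasing in $\sigma$, this completes the proof of (i) and (3.2).

For (1.1), (2.7) and Lemma 2.2 give

$$F_m-F_k\le2\int_0^\delta t\,(\nu_m(t)-\nu_k(t))\,dt\le\delta^2\,(\nu_m(\delta)-\nu_k(\delta)).\tag{3.3}$$

Hence $q(x_k)-q(x_*)\le\frac12\delta^2(\theta_{1,k}-\lambda_1)$ for easy $g$, and so for all $g$.

We pass to (3.1) as in [2, §3]. For either subproblem, $x_*$ solves (1.1) with radius $\|x_*\|$. Let $\hat x_k$ be the $k$-th iterate for that radius. Then

$$f(x_k)-f(x_*)\le f(\hat x_k)-f(x_*)\le q(\hat x_k)-q(x_*),$$

and (3.1) follows.

For (iii), substitute $x=\beta x'$, with $\beta=\delta$ or $\beta=\sigma^{-1/(p-2)}$, and divide $f$ by $\beta^2$. This produces the problem with unit radius or weight and with gradient $g/\beta$. As $\beta\to\infty$, its optimal values over $\mathcal K_k$ and $\mathbb R^n$ tend to those for zero gradient. These are

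$$-\frac{|\theta_{1,k}|^\alpha}{2\alpha}\quad\text{and}\quad-\frac{|\lambda_1|^\alpha}{2\alpha}.$$

Also $\|x_k\|\to\infty$ and $0<\theta_{1,k}+\mu_k\le\|g\|/\|x_k\|$, so $\mu_k\to-\theta_{1,k}$. Similarly $\mu_*\to-\lambda_1$. Together with (i) and (ii), these limits prove (iii).

If $\lambda_1>0$, the optimal values instead tend to the unconstrained minima of $q$ over $\mathcal K_k$ and $\mathbb R^n$. Thus (iv) follows from (i). □

The iteration bounds of [9, Cors. 3.6 and 3.8] involve $\kappa_*=\max_k\kappa_k$, where

$$\kappa_k=\frac{\theta_{k,k}+\mu_k}{\theta_{1,k}+\mu_k}.$$

Whether $\kappa_k$ is monotonic is left open in [9, §3.3].

**Corollary 3.2.** *For either subproblem, $\kappa_1\le\kappa_2\le\dots\le\kappa_m$. In particular, $\kappa_*=\kappa_m$.*

**Proof.** By (2.5), the denominator of $\kappa_k$ is nonincreasing in $k$. By (2.5) and interlacing, the numerator is nondecreasing. □

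### 3.2 Changing the spectrum

We now replace $H$ by $\varphi(H)$ and keep $g$ fixed. A tilde marks quantities for the new Hessian. When $\varphi$ is strictly increasing, the eigenspaces, the weights $w_j$ and the number $m$ are unchanged, but the Krylov spaces generally differ.

Both proofs below follow the path $H_s=\varphi_s(H)$, $0\le s\le1$, where $\varphi_s=(1-s)\,\mathrm{id}+s\varphi$. Its eigenvalues are $\lambda_j(s)=\varphi_s(\lambda_j)$, and a dot denotes $d/ds$. We begin with the Ritz values.

**Theorem 3.3.** *If $\varphi$ is strictly increasing and concave on $[\lambda_1,\lambda_n]$, then*

$$\tilde\theta_{i,k}\le\varphi(\theta_{i,k})\qquad(1\le i\le k\le m).$$

**Proof.** We may replace $\varphi$ by its piecewise linear interpolant at the eigenvalues, which is no larger and gives the same $\varphi(H)$.

We have $\dot\lambda_j=v_s(\lambda_j(s))$, where $v_s=(\varphi-\mathrm{id})\circ\varphi_s^{-1}$. These functions are uniformly Lipschitz. They are also concave, since $v_s=(\mathrm{id}-\varphi_s^{-1})/s$ for $s>0$.

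Fix $s$, and abbreviate $\lambda_j=\lambda_j(s)$ and $\theta_i=\theta_{i,k}(s)$. Let $L_i$ be the Lagrange basis polynomial for the node $\theta_i$, and put $\chi=(\lambda-\theta_i)L_i^2$. This polynomial vanishes at every node, and $\chi'$ equals one at $\theta_i$ and zero at the other nodes. Differentiating (2.1) with $\chi$ held fixed gives

$$\omega_i\dot\theta_i=\sum_jw_jv_s(\lambda_j)\chi'(\lambda_j),\qquad\chi'=L_i^2+2\sum_{l\ne i}R_l,\qquad R_l:=L_i^2\,\frac{\lambda-\theta_i}{\lambda-\theta_l}.$$

By (2.1), the numbers $w_jL_i(\lambda_j)^2/\omega_i$ form a probability distribution on the $\lambda_j$ with mean $\theta_i$. By Jensen's inequality, the term $L_i^2$ therefore contributes at most $\omega_iv_s(\theta_i)$.

Each $R_l$ is a polynomial of degree $2k-2$ that vanishes at all the nodes. By (2.1), its contribution is unchanged if we subtract from $v_s$ the affine function that agrees with it at $\theta_i$ and $\theta_l$. The difference is nonnegative between these two points and nonpositive elsewhere. The polynomial $R_l$ has the opposite signs, so its contribution is nonpositive.

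Thus $\dot\theta_i\le v_s(\theta_i)$. The curve $y(s)=\varphi_s(\theta_{i,k}(0))$ solves $\dot y=v_s(y)$ from the same initial value. The result follows from the comparison theorem for scalar differential equations. □

For the subproblems themselves the multiplier moves too, and we need a further inequality. Let

$$\psi(\lambda)=\prod_{i=1}^k\frac{\theta_{i,k}-\lambda}{\theta_{i,k}+\mu_k},\qquad h(\lambda)=\frac{1-\psi(\lambda)^2}{\lambda+\mu_k}.\tag{3.4}$$

Here $\psi$ is the residual polynomial, $r_k=\psi(H)g$ [9, App. B], and $h$ is a polynomial of degree $2k-1$.

**Lemma 3.4.** *Suppose that $g$ is easy, that $k<m$, and that $\eta\in[0,1]$ satisfies $\eta\,G_m(\mu_m)\le G_k(\mu_k)$. Put*

$$W(\lambda)=-h'(\lambda)-\frac{\eta}{(\lambda+\mu_m)^2}.$$

*Then $\sum_jw_j(\lambda_j-c)_+W(\lambda_j)\ge0$ for every $c\ge-\mu_m$, where $(\cdot)_+=\max(0,\cdot)$.*

The proof is in Appendix A. The lemma leads to our second main result.

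**Theorem 3.5.** *Let $\varphi$ be strictly increasing and concave on $[\lambda_1,\lambda_n]$, with $\varphi(\lambda_1)=\lambda_1$ and $\varphi(\lambda)\le\lambda$. Keep $g$ and $\delta$, or $g$, $\sigma$ and $p$, fixed. Then*

$$\tilde\varrho_k\ge\varrho_k\qquad(1\le k\le m).$$

*For (1.1), whenever $\mu_k>0$ we also have*

$$\tilde q(\tilde x_k)-\tilde q(\tilde x_*)\le q(x_k)-q(x_*).\tag{3.5}$$

**Proof.** We may suppose that $g$ is easy and that $k<m$.

Write $\dot\lambda_j=-a_s(\lambda_j(s))$, where $a_s=(\mathrm{id}-\varphi)\circ\varphi_s^{-1}$. The function $\mathrm{id}-\varphi$ is convex, nonnegative and zero at $\lambda_1$, and hence nondecreasing. The function $\varphi_s^{-1}$ is convex and increasing, and it fixes $\lambda_1$. Thus $a_s$ is convex, nondecreasing and zero at $\lambda_1$. On the spectrum of $H_s$, it therefore agrees with a nonnegative combination of functions $(\lambda-c)_+$ with $c\ge\lambda_1>-\mu_m$.

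Writing the members of $\mathcal K_k$ as $-\xi(H)g$ shows that

$$G_k(\mu)=\max_{\deg\xi<k}\ \sum_jw_j\big[2\xi(\lambda_j)-(\lambda_j+\mu)\xi(\lambda_j)^2\big].$$

At $\mu=\mu_k$, the maximizer satisfies $1-(\lambda+\mu_k)\xi=\psi$, and the bracket equals $h(\lambda_j)$. Also $G_m(\mu)=\sum_jw_j/(\lambda_j+\mu)$.

The optimizers here and in (2.3) are unique and continuous in $s$. By the envelope theorem we may hold them fixed when differentiating, and so

$$\dot F_k=-\sum_jw_ja_s(\lambda_j)h'(\lambda_j),\qquad\dot F_m=\sum_j\frac{w_ja_s(\lambda_j)}{(\lambda_j+\mu_m)^2},$$

with all quantities evaluated for $H_s$. Lemma 3.4 now gives

$$\dot F_k\ge\eta\dot F_m\quad\text{whenever}\quad\eta\in[0,1]\ \text{ and }\ \eta\,G_m(\mu_m)\le G_k(\mu_k).\tag{3.6}$$

Take $\eta=F_k/F_m$. By (2.3) and (2.6),

$$\eta\,G_m(\mu_m)=F_k-\eta\,C(\mu_m)\le F_k-C(\mu_k)=G_k(\mu_k).$$

So (3.6) applies, and $F_k/F_m$ is nondecreasing in $s$. This is the first assertion.

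For (3.5), note that the middle term of (3.3) is unchanged by shifts of the Hessian, and that it equals $F_m-F_k$ when $\mu_k>0$. Shift the whole path so that every $H_s$ is negative definite. This preserves the error for $H$ and does not reduce the error for $\varphi(H)$.

After the shift, $\mu_k=\nu_k(\delta)$ and $\mu_m=\nu_m(\delta)$ along the path. Hence (2.3) and (3.3) give

$$G_k(\mu_k)-G_m(\mu_m)=\delta^2(\mu_m-\mu_k)-(F_m-F_k)\ge0.$$

Thus (3.6) holds with $\eta=1$, and $F_m-F_k$ is nonincreasing in $s$. □

### 3.3 Comments

The closest precursor of (3.1) is the argument of Carmon and Duchi [2, §2.4]. They add an approximate eigenvector to an approximate solution of a convexified problem. For $\lambda_1<0$, their Theorem 1 bounds the objective error by

$$\frac{(\lambda_n-\lambda_1)\|x_*\|^2}{(k-\frac12)^2}\Big(4+\frac{\Lambda^2}8\Big),\qquad\Lambda=\log\frac{4\|g\|^2}{(u_1^Tg)^2}.$$

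Their Lemma 3 implies that $\theta_{1,k}-\lambda_1\le(\lambda_n-\lambda_1)\Lambda^2/(16(k-\frac12)^2)$. Inserting this in (3.1) replaces $4+\Lambda^2/8$ by $\Lambda^2/32$.

More importantly, (3.1) has no separate term for the convex part of the problem. Every estimate for the leftmost Ritz value, including gap-dependent and superlinear ones, therefore transfers to both subproblems, uniformly in $\delta$, $\sigma$ and $p$. Bounds in terms of $\kappa_m$ may still be much better when $H+\mu_*I$ is well conditioned.

The lower bound in (2.5) is due to Lukšan, Matonoha and Vlček [13] for (1.1), and to Cartis, Gould and Lange [3] for (1.2). It is the upper bound that yields Corollary 3.2. That the unnormalized residual of a shifted definite system decreases with the shift is also known; see [5]. Theorem 3.1(iii) may be read as a nonconvex companion to Yuan's result [14] that truncated conjugate gradients attain half of the optimal decrease when $H$ is positive definite.

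For $k=1$, Theorem 3.3 is Jensen's inequality. If $H$ and $\varphi(H)$ are compressed to the *same* subspace, the corresponding eigenvalue inequality is a known consequence of the minimax principle; see [1]. Theorem 3.3 compares two different subspaces, one generated by each matrix.

Concavity cannot be dropped from Theorem 3.5. Take $H=\operatorname{diag}(-1,a-1,b-1)$ with $0<a<b$, and $g=(1,\epsilon,\epsilon)^T$. As $\epsilon\to0$,

$$\frac{\theta_{1,2}-\lambda_1}{\epsilon^2}\to\min_{\deg\chi\le1,\ \chi(0)=1}\big[a\chi(a)^2+b\chi(b)^2\big]=\frac{ab(b-a)^2}{a^3+b^3}.$$

Passing from $(a,b)=(3,4)$ to $(1,2)$ fixes $\lambda_1$ and increases no distance between eigenvalues. Yet it raises this limit from $12/91$ to $2/9$. By Theorem 3.1(iii), it strictly lowers $\varrho_2$ for small $\epsilon$ and large $\delta$.

## 4 Examples

The nine test problems in [9, §4] have $g=(1,\dots,1)^T$ and diagonal Hessians. Up to shifts, their eigenvalues are $i^2/n$ (family B), $i$ (family E) and $-i^2/n$ (family T), for $i=1,\dots,n$.

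With the eigenvalues in increasing order, E is a concave increasing image of B, and T is a concave increasing image of E. By Theorem 3.3, at every iteration and for every $i$, the number of eigenvalues strictly to the left of $\theta_{i,k}$ is no larger for T than for E, and no larger for E than for B. These maps are not contractions, so Theorem 3.5 does not apply to them without rescaling. Theorems 3.1 and 3.3 do, however, give explicit superlinear bounds.

**Corollary 4.1.** *For the six problems in families E and T, for every $\delta$, $\sigma$ and $p$, and for $1\le k\le n$,*

$$f(x_k)-f(x_*)\le ne^{-k^2/n}\|x_*\|^2,\qquad\mu_*-\mu_k\le2ne^{-k^2/n},\qquad\|r_k\|\le\sqrt2\,ne^{-k^2/(2n)}\|x_k\|.$$

**Proof.** Consider family E, and let $N=n-1$. The case $k=n$ is trivial, so let $k\le N$. The orthonormal polynomials $P_d$ for counting measure on $\{0,\dots,N\}$ are normalized Hahn polynomials, and satisfy [12, §9.5]

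$$P_d(0)^2=\frac{(2d+1)\,N!^2}{(N+d+1)!\,(N-d)!}.$$

The squared sine of the angle between $u_1$ and $\mathcal K_k$ is therefore given by the telescoping sum

$$1-\sum_{d<k}P_d(0)^2=\frac{N!^2}{(N+k)!\,(N-k)!}=\prod_{j=1}^k\frac{N-j+1}{N+j}\le e^{-k^2/n}.$$

The last step uses $(1-x)/(1+x)\le e^{-2x}$ with $x=(2j-1)/(2N+1)$. The Rayleigh quotient of the projection of $u_1$ onto $\mathcal K_k$ then gives $\theta_{1,k}-\lambda_1\le ne^{-k^2/n}$.

Family T is obtained from E by $\varphi(\lambda)=\text{const}-(n+1-\lambda)^2/n$. On $[1,n]$ this map is strictly increasing and concave, with slope at most $2$. Theorem 3.3 gives $\theta_{1,k}-\lambda_1\le2ne^{-k^2/n}$ for this family.

Finally, $v^T(H-\lambda_1I)(\lambda_nI-H)v\ge0$ for the Ritz vector $v$, and hence

$$\zeta_k^2\le(\theta_{1,k}-\lambda_1)(\lambda_n-\theta_{1,k})\le n(\theta_{1,k}-\lambda_1).$$

The result follows from (3.1) and (3.2). □

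For $n=1000$, the corollary guarantees $\|r_k\|\le10^{-8}\|x_k\|$ by iteration 227, however small $\sigma$ may be. This covers the problem `DIAGNQT` of [9, Fig. 4.5], for which the condition-number estimate deteriorates as $\sigma$ shrinks.

## 5 Conclusions

We have identified two changes to the data that never reduce the fraction of the optimal decrease attained at any Krylov iteration. One is to tighten the regularization, and the other is to contract the spectrum concavely towards its left end. Once negative curvature has been found, the worst case over all radii or weights is determined exactly by the Lanczos eigenvalue iteration started from $g$.

The proofs rely on exact arithmetic and on a single Krylov sequence generated by $g$. They make no claim about $\|x_k-x_*\|$, or about block, rational or restarted methods.

## Appendix A

We prove Lemma 3.4. Write $\theta_i=\theta_{i,k}$ and $u=\lambda+\mu_k$, and recall that $-\mu_m\le-\mu_k<\theta_1$. Define

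$$\Psi(c)=\sum_jw_j(\lambda_j-c)_+W(\lambda_j),\qquad\Theta(t)=\sum_{\lambda_j>t}w_j(\lambda_j+\mu_k)W(\lambda_j).$$

For $c>-\mu_k$, integrating term by term gives

$$\Psi(c)=(c+\mu_k)\int_c^\infty\frac{\Theta(t)}{(t+\mu_k)^2}\,dt.$$

It therefore suffices to show that $\Psi\ge0$ on $[-\mu_m,-\mu_k]$ and that $\Theta\ge0$ on $[-\mu_k,\infty)$. We do so in three steps.

**Step 1: $\Psi(c)\ge0$ for $-\mu_m\le c\le-\mu_k$.** The polynomial $\psi^2$ is convex on $(-\infty,\theta_1]$, and $-h(\lambda)$ is the slope of its chord between $-\mu_k$ and $\lambda$. Hence $-h'\ge0$ on this interval. Also $-h'(\theta_i)=(\theta_i+\mu_k)^{-2}$.

Since $(\lambda-c)h'$ has degree $2k-1$, (2.1) gives

$$-\sum_jw_j(\lambda_j-c)_+h'(\lambda_j)\ge-\sum_jw_j(\lambda_j-c)h'(\lambda_j)=\sum_i\frac{\omega_i(\theta_i-c)}{(\theta_i+\mu_k)^2}\ge G_k(\mu_k).$$

On the other hand, $(\lambda_j-c)_+\le\lambda_j+\mu_m$. Thus $\Psi(c)\ge G_k(\mu_k)-\eta\,G_m(\mu_m)\ge0$. In particular,

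$$\Theta(-\mu_k)=\Psi(-\mu_k)\ge0.$$

**Step 2: $\Theta(t)\ge0$ for $t\ge\theta_1$.** Let $\pi_i=\psi^2/(\lambda-\theta_i)$. This polynomial has degree $2k-1$ and vanishes at all the nodes, so $\sum_jw_j\pi_i(\lambda_j)=0$ by (2.1). It is nonpositive to the left of $\theta_i$ and nonnegative to the right. Consequently

$$\sum_{\lambda_j>t}w_j\pi_i(\lambda_j)\ge0\quad\text{for every }t.\tag{A.1}$$

For $\lambda>\theta_1$ we have $0<\lambda-\theta_1<u\le\lambda+\mu_m$. Since $(\psi^2)'=2\sum_i\pi_i$ and $\eta\le1$,

$$uW=\Big[\frac1u-\frac{\eta u}{(\lambda+\mu_m)^2}\Big]+(\psi^2)'-\frac{\psi^2}u\ \ge\ \pi_1+2\sum_{i\ge2}\pi_i.$$

The claim follows from (A.1).

**Step 3: $\Theta(t)\ge0$ for $-\mu_k<t<\theta_1$.** We first show that

$$W(\lambda)\ge0\ \Longrightarrow\ W(\lambda')\ge0\qquad(-\mu_k<\lambda\le\lambda'\le\theta_1).\tag{A.2}$$

For $\lambda$ in this range, the numbers $u/(\theta_i+\mu_k)$ lie in $(0,1]$. Let $X$ count the successes in $2k$ independent trials, in which each of these numbers occurs twice as a success probability. Regard $Q=\psi^2$ as a function of $u$. The generating function of $X$ is $\mathbb E\,z^X=Q((1-z)u)$, and so

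$$\mathbb P(X=j)=(-u)^jQ^{(j)}(u)/j!.$$

Put $S_j=\mathbb P(X\ge j)$. Then $S_2=1-Q+uQ'>0$, and

$$-h'=\frac{S_2}{u^2},\qquad u\,\frac{dS_2}{du}=u^2Q''=2(S_2-S_3).$$

Convolution preserves log-concavity of nonnegative sequences without internal zeros [10]. Hence the distribution of $X$ is log-concave, and so is its sequence of tails. As $S_0=1$, this gives $S_2\le S_1^2$ and $S_1S_3\le S_2^2$, and therefore $S_3\le S_2^{3/2}$. It follows that

$$\frac d{du}\big(uS_2^{-1/2}\big)=\frac{S_3}{S_2^{3/2}}\le1.$$

Now $W\ge0$ precisely when

$$u+\mu_m-\mu_k-\sqrt\eta\,uS_2^{-1/2}\ge0.$$

The left-hand side is nondecreasing in $u$, which proves (A.2).

If $W(\lambda_j)<0$ for all $\lambda_j\in(-\mu_k,t]$, then $\Theta(t)\ge\Theta(-\mu_k)\ge0$ by Step 1. Otherwise (A.2) shows that $W\ge0$ on $(t,\theta_1]$, and then $\Theta(t)\ge\Theta(\theta_1)\ge0$ by Step 2. This completes the proof. □
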